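\documentclass[11pt]{amsart}
\usepackage[headings]{fullpage}
\usepackage{amsmath,amssymb}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corr}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\newcommand{\C}{\mathbb{C}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\pf}{\noindent Proof: }
\newcommand{\epf}{\hspace*{\fill}$\square$\medskip}

\begin{document}

\title[The Generic Degree of Autonomy by Counting]{The Generic Degree of Autonomy for Laws of Bounded Degree: A Proof by Counting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
\noindent Consider $n-D$ systems with $k$ attributes and $\ell\geq k$ laws, the laws being of degree at most a fixed $d\geq 1$. We give an elementary proof that the degree of autonomy is generically $\ell-k+1$ if this number is at most $n$, and that otherwise generic laws define the zero system. The proof starts from the definition of the degree of autonomy, and uses no dimension theory of rings or varieties. The result is the main theorem of Shankar and Rocha, with two corrections that we show to be necessary. When $\ell>k$, its openness assertions fail without the bound $d$; and the zero behavior, when dense, is not an open point even with the bound.
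\end{abstract}

\maketitle

{\tiny \hspace{1cm}AMS classification: 39A14, 93B25, 13P25}

\section{Introduction}

This paper is about the {\em degree of autonomy} of a linear shift-invariant system on the lattice $\Z^n$, an invariant due to Wood-Rogers-Owens \cite{wo} and Napp-Rocha \cite{nr}. Following Willems \cite{w}, we identify a system with its behavior, the set of trajectories $w:\Z^n\to\C^k$ that obey its laws. The degree of autonomy is the least codimension of a coordinate sub-lattice on which some component of $w$ can be prescribed at will.

One expects that $k$ laws make a system autonomous, and that each further law raises its degree of autonomy by one, until only the zero trajectory is left. The main theorem of Shankar and Rocha \cite[Theorems 3.1 and 3.2]{sr} says that this is what happens generically. With $\ell\geq k$ laws, the degree of autonomy is $\ell-k+1$ if this is at most $n$, and no nonzero system does better; if $\ell-k+1>n$, the system is zero.

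The word `generically' needs care. In \cite{sr} it refers to the direct limit, as $d\to\infty$, of the Zariski topologies on laws of degree at most $d$. {\em In that topology the openness assertions of the theorem are false whenever $\ell>k$.} We prove them instead for every fixed $d\geq1$, both for matrices and for behaviors. The one exception is the openness of the zero behavior, which is false for fixed $d$ as well. The other assertions of the theorem (density, the upper bound, and the case $\ell=k$) are proved as they stand, with no bound on the degree.

Earlier approaches go through dimension theory. The argument in \cite{sr} begins with the theorem of \cite{nr,wo} that the degree of autonomy is the codimension of the characteristic variety. It then uses generic regular sequences, an effective Nullstellensatz, the Cohen-Macaulay property, and Macaulay's bound on the height of an ideal of maximal minors \cite{m,en}. After the same first step, one could instead treat the characteristic variety as a degeneracy locus. Its generic codimension is classical, and is found by applying the theorem on the dimension of fibres to an incidence variety, as in Kleiman \cite{kl}, or by combining transversality with Macaulay's bound, as in Bank et al.\ \cite[Proposition 3]{ba}. The incidence argument is brief, but the work in it is done by the two theorems it quotes.

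None of these results is needed. We obtain the theorem for matrices from two counts.
\begin{itemize}
\item Any $q+1$ Laurent polynomials in $q$ variables satisfy a polynomial relation. Such a relation is a law on a sub-lattice, and this bounds the generic degree of autonomy from below.
\item After a small perturbation, a nonzero system has a smooth family of exponential trajectories. Their derivatives are too numerous for a system of higher degree of autonomy, and their number cannot drop when the perturbation is removed. This bounds the degree of autonomy from above.
\end{itemize}
Besides linear algebra, this uses only Hilbert's Nullstellensatz and the implicit function theorem. Openness in the quotient topology on behaviors is a further matter, which a calculation of codimension does not settle. For that step we also use Chevalley's theorem.

The devices we use have precedents. Elimination by algebraic dependence goes back to Perron; see Jelonek \cite{j}. Using constant terms as parameters, and a kernel vector as an extra unknown, is standard, for instance in Labahn et al.\ \cite{la}. Lemma 3.3 is the usual estimate of a Hilbert function by leading monomials \cite[Chapter 9]{clo}, written for the inverse systems of \cite{m}. The test matrix in Proposition 3.2, and the pairing of the implicit function theorem with Chevalley's, are adapted from \cite{sr}. The matrix in Lemma 3.4 has the shape of the start matrices in \cite[Section 4.1]{la}.

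\section{The topology of perturbations of bounded degree}

Let $n,k\geq1$. The ring $A=\C[\sigma_1^{\pm1},\ldots,\sigma_n^{\pm1}]$ acts on functions on $\Z^n$ by $(\sigma^\alpha f)(a)=f(a+\alpha)$. An $\ell\times k$ matrix $R$ over $A$ defines the behavior
\[
\B(R)=\{w:\Z^n\to\C^k \mid Rw=0\}.
\]
Throughout, we write
\[
s=\ell-k+1,\qquad T=(\C^*)^n .
\]
For $I\subset\{1,\ldots,n\}$, let $\Z^I$ be the sub-lattice of points whose coordinates outside $I$ vanish. We write $\sigma_I$ and $x_I$ for the variables indexed by $I$.

\medskip
\noindent Definition \cite{nr,sr,wo}: A behavior $B$ is {\em autonomous on} $\Z^I$ if none of the $k$ maps $B\to\C^{\Z^I}$, $w\mapsto w_j|_{\Z^I}$, is onto. The {\em degree of autonomy} $\delta(B)$ is the least value of $n-|I|$ over those $I$ for which $B$ is not autonomous on $\Z^I$, and $\delta(0)=\infty$.

\medskip
By shift invariance, only the zero behavior is autonomous on $\Z^\emptyset=\{0\}$. Thus $\delta(B)>n$ means that $B=0$.

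Let $A(d)$ be the span of the monomials $\sigma^\alpha$ with $|\alpha_1|+\cdots+|\alpha_n|\leq d$. The $\ell\times k$ matrices with entries in $A(d)$ form an affine space $\M_{\ell,k}(d)$, which carries the Zariski topology. Their union $\M_{\ell,k}$ carries the direct limit topology: a set is open if it meets every $\M_{\ell,k}(d)$ in an open set. The images of these spaces under $R\mapsto\B(R)$, with the quotient topologies, are $\B_{\ell,k}(d)$ and $\B_{\ell,k}$. A star, as in $\M^*_{\ell,k}(d)$ or $\B^*_{\ell,k}$, denotes the subspace where the behavior is nonzero.

Theorem 3.2 of \cite{sr} states that for $1\leq s\leq n$ the behaviors with $\delta=s$ contain an open subset of $\B^*_{\ell,k}$ (understood to be nonempty), the other nonzero behaviors having $\delta<s$. For $s>n$, it states that the zero behavior is open and dense in $\B_{\ell,k}$. Theorem 3.1 there is the version for matrices. The following proposition shows what has to be changed.

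\begin{proposition}
(i) Every nonempty open subset of $\M_{\ell,k}$ contains a matrix whose behavior has $\delta\leq1$, and is in particular nonzero. Hence the condition $\delta\geq2$ holds throughout no nonempty open subset of $\M_{\ell,k}$, $\M^*_{\ell,k}$, $\B_{\ell,k}$ or $\B^*_{\ell,k}$.

(ii) If $\ell\geq k$ and $d\geq1$, the zero behavior is not open in $\B_{\ell,k}(d)$.
\end{proposition}

\pf (i) If $R\in\M_{\ell,k}(d)$, the matrices $(1+t\sigma_1)R$, $t\in\C$, lie on an affine line in $\M_{\ell,k}(d+1)$. An open set that contains $R$ therefore contains one of them with $t\neq0$. Its behavior includes every solution of $(1+t\sigma_1)w=0$, and such a solution can be prescribed arbitrarily on the sub-lattice $a_1=0$.

(ii) Let $R$ be a constant matrix of rank $k$. The same line now lies in $\M_{\ell,k}(1)$, and it gives the zero behavior only at $t=0$.
\epf

\section{Degree of autonomy of a generic system of bounded degree}

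We begin with two known facts (see \cite{nr,wo}), and include their proofs.

\begin{lemma}
The behavior $B=\B(R)$ is autonomous on $\Z^I$ if and only if $pB=0$ for some nonzero $p\in\C[\sigma_I]$.
\end{lemma}

\pf Such a $p$ annihilates every $w_j|_{\Z^I}$, but not the unit impulse on $\Z^I$. So $B$ is autonomous there.

Conversely, fix $j$, and let $f$ be a function on $\Z^I$ that is not of the form $w_j|_{\Z^I}$. The equations $Rw=0$ and $w_j(a)=f(a)$, $a\in\Z^I$, have no common solution, and each is linear in finitely many values of $w$. Hence a finite linear combination of them reads $0=1$. (Otherwise, sending left sides to right sides would define a linear functional, and extending it to all finite linear forms in the values of $w$ would give a solution.) This combination is a nontrivial relation $\sum_{a\in\Z^I}c_aw_j(a)=0$ valid on $B$. By shift invariance, $p_j=\sum c_a\sigma^a$ annihilates $w_j$ for all $w\in B$. Take for $p$ the product $p_1\cdots p_k$, times a monomial in $\sigma_I$ that clears the negative exponents.
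\epf

\noindent Definition: A {\em mode} of $R$ is a pair $(x,v)$, with $x\in T$ and $0\neq v\in\C^k$, such that $R(x)v=0$. Equivalently, the exponential $a\mapsto x^av$ is a nonzero element of $\B(R)$.

\begin{lemma}
If $p\in A$ satisfies $p(x)=0$ for every mode $(x,v)$ of $R$, then a power of $p$ annihilates $\B(R)$. In particular, if $R$ has no mode then $\B(R)=0$.
\end{lemma}

\pf The points $x$ that occur in modes are the common zeros in $T$ of the $k\times k$ minors of $R$. By the Nullstellensatz, a power of $p$ lies in the ideal of these minors. By Cramer's rule, each minor annihilates $\B(R)$. For the last statement take $p=1$.
\epf

The first count is already visible for scalar systems.

\medskip
\noindent {\bf Example} ($n=2$, $k=1$): Write the laws as $b_iw=c_iw$, with $b_i\in A$ and $c_i\in\C$. If $\ell=3$, the three Laurent polynomials $b_i$ in two variables satisfy a nontrivial relation $P(b_1,b_2,b_3)=0$. Then $P(c_1,c_2,c_3)w=0$, and the system is zero for generic $c$. If $\ell=2$, a relation $P(b_1,b_2,\sigma_1)=0$ gives the law $P(c_1,c_2,\sigma_1)w=0$ along the first axis, and it is nontrivial for generic $c$. The same holds for the second axis, so that $\delta\geq2$.
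\epf

\begin{proposition}
Let $\ell\geq k$ and $d\geq0$. There is a nonzero polynomial $g$ on $\M_{\ell,k}(d)$ such that $\delta(\B(R))\geq s$ whenever $g(R)\neq0$.
\end{proposition}

\pf Any $q+1$ Laurent polynomials in $q$ variables are algebraically dependent. Indeed, the $\binom{D+q+1}{q+1}$ monomials of degree at most $D$ in them lie in a vector space of dimension $O(D^q)$.

Let $N$ be the number of coefficients of a matrix $R\in\M_{\ell,k}(d)$. Fix $I$ with $|I|>n-s$, and a column index $j$. When $v_j=1$, the equations $R(x)v=0$ express the $\ell$ constant terms of column $j$ as Laurent polynomials in the other coefficients of $R$, in $x$, and in the other entries of $v$. These variables number
\[
(N-\ell)+n+(k-1)=N+n-s<N+|I| .
\]
The $N$ coefficients of $R$ and the $|I|$ coordinates $x_I$, as functions of these variables, are therefore algebraically dependent. That is, there is a nonzero polynomial $P_j$ such that $P_j(R,x_I)=0$ whenever $R(x)v=0$ and $v_j=1$.

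Every nonzero $v$ can be scaled to have an entry equal to 1. So $P=P_1\cdots P_k$ satisfies $P(R,x_I)=0$ for every mode $(x,v)$ of every $R$. Regard $P$ as a polynomial in $x_I$, and let $g_I(R)$ be one of its nonzero coefficients. If $g_I(R)\neq0$, then $P(R,\sigma_I)\neq0$, and $\B(R)$ is autonomous on $\Z^I$ by Lemmas 3.2 and 3.1. Let $g$ be the product of the $g_I$ over all $I$ with $|I|>n-s$ (the empty set is included when $s>n$).
\epf

We turn to the second count. For $\xi\in T$ and $D\geq1$, let
\[
F_D=\{f:\Z^n\to\C \mid (\sigma_i-\xi_i)^Df=0,\ i=1,\ldots,n\}.
\]
As $\xi_i\neq0$, these recurrences run in both directions, so $f\in F_D$ is determined by its values on $\{0,\ldots,D-1\}^n$. Thus $F_D$ is a finite dimensional space, and it is stable under $A$.

\begin{lemma}
Let $0\leq m\leq n$. If $B$ is autonomous on $\Z^I$ for every $I$ with $|I|=m$, then $\dim_\C(B\cap F_D^k)=O(D^{m-1})$ as $D\to\infty$.
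\end{lemma}

\pf For each such $I$ choose $p_I$ as in Lemma 3.1, and let $r$ bound their degrees. Let $f\neq0$ be a component of an element of $B\cap F_D^k$, and let $a$ be the lexicographically first point of $\N^n$ with $f(a)\neq0$.

Suppose that a nonzero polynomial $p$, with lexicographically largest term $c\sigma^\alpha$, annihilates $f$. Then $a_i<\alpha_i$ for some $i$, for otherwise $(pf)(a-\alpha)=cf(a)\neq0$. Taking $p=(\sigma_i-\xi_i)^D$ shows that every coordinate of $a$ is less than $D$. Taking $p=p_I$, for each $I$, shows that fewer than $m$ coordinates of $a$ are $\geq r$. Only $O(D^{m-1})$ points of $\N^n$ have both properties, and an element of $B\cap F_D^k$ that vanishes at all of them is zero.
\epf

\begin{proposition}
Let $0\leq s\leq n$. Every nonzero behavior $\B(R)$, $R\in\M_{\ell,k}$, has degree of autonomy at most $s$.
\end{proposition}

\pf By Lemma 3.2, $R$ has a mode $(\xi,\nu)$. After permuting the columns and scaling $\nu$, we may assume that $\nu_1=1$. Let $E\in\M_{\ell,k}(1)$ be the matrix of the $\ell$ laws
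\begin{equation}\label{E}
(\sigma_i-\xi_i)w_1=0\quad(1\leq i\leq s),\qquad w_j-\nu_jw_1=0\quad(2\leq j\leq k).
\end{equation}
Then $(\xi,\nu)$ is a mode of $R_t=R+tE$ for every $t$. Keep $v_1=1$. At $(\xi,\nu)$, the Jacobian matrix of $R_t(x)v$ with respect to the $\ell$ variables $x_1,\ldots,x_s,v_2,\ldots,v_k$ has the form $J+t\,\mathrm{Id}$. It is invertible for all small $t\neq0$.

Fix such a $t$, and set $m=n-s$. The implicit function theorem gives modes $(x(u),v(u))$ of $R_t$, holomorphic in $u=(x_{s+1},\ldots,x_n)$ near $u_0=(\xi_{s+1},\ldots,\xi_n)$, with $x(u_0)=\xi$. Put $w_u(a)=x(u)^av(u)$, and consider the derivatives
\[
\partial_u^\beta w_u\big|_{u=u_0},\qquad \beta\in\N^m,\ |\beta|<D .
\]
They lie in $\B(R_t)$, because every $w_u$ does. They lie in $F_D^k$, because $(\sigma_i-\xi_i)^Dw_u=(x_i(u)-\xi_i)^Dw_u$ vanishes to order at least $D$ at $u_0$. They are also linearly independent: the first component of $w_u$ at $(0,\gamma)\in\Z^s\times\N^m$ is the monomial $u^\gamma$, and no nontrivial combination of the $\partial^\beta_u|_{u_0}$ vanishes on all monomials. Hence
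\[
\dim_\C\ker\big(R_t:F_D^k\to F_D^\ell\big)\ \geq\ \binom{D-1+m}{m}\ \geq\ \frac{D^m}{m!}.
\]

The spaces $F_D^k$ and $F_D^\ell$ are finite dimensional and independent of $t$, and the rank of a matrix cannot increase in a limit. So the inequality holds at $t=0$ too, for every $D$. By Lemma 3.3, $\B(R)$ fails to be autonomous on some $\Z^I$ with $|I|=m$.
\epf

The two counts give the theorem for matrices.

\begin{thm}
Let $\ell\geq k$ and $d\geq1$.

(i) If $\ell-k+1\leq n$, the matrices whose behaviors have degree of autonomy $\ell-k+1$ contain a nonempty open dense subset of $\M^*_{\ell,k}(d)$. No matrix in $\M^*_{\ell,k}$ gives a larger degree of autonomy.

(ii) If $\ell-k+1>n$, the matrices that define the zero behavior contain an open dense subset of $\M_{\ell,k}(d)$.
\end{thm}

\pf Let $U=\{g\neq0\}$, with $g$ from Proposition 3.1. On $U$ we have $\delta\geq s$, which proves (ii). In case (i), Proposition 3.2 gives $\delta\leq s$ on $\M^*_{\ell,k}$, and so $\delta=s$ on $U\cap\M^*_{\ell,k}(d)$. Take the matrix $E$ of (\ref{E}), for any $\xi$ and $\nu$ with $\nu_1=1$. Its Jacobian matrix above is the identity, so by the implicit function theorem every matrix in a euclidean neighbourhood of $E$ in $\M_{\ell,k}(d)$ has a mode. Hence $\M^*_{\ell,k}(d)$ meets every nonempty Zariski open set, and $U\cap\M^*_{\ell,k}(d)$ is dense in $\M_{\ell,k}(d)$.
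\epf

A set of behaviors is open only if the set of {\em all} matrices defining them is open. We therefore need to know that a generic behavior has no unexpected laws of degree at most $d$. Let $L(B)$ be the vector space of rows $b\in A(d)^k$ such that $bw=0$ for all $w\in B$.

\begin{lemma}
Let $1\leq s\leq n$ and $d\geq1$. For all $R$ in a nonempty open subset of $\M_{\ell,k}(d)$, we have $\B(R)\neq0$ and $\dim_\C L(\B(R))\leq\ell$.
\end{lemma}

We use the following form of Chevalley's theorem \cite[Chapter 14]{e}: the image of a locally closed subset of a complex affine space under a coordinate projection is constructible. If this image is Zariski dense, it thus contains a nonempty Zariski open set.

\medskip
\noindent Proof of lemma: A mode $(x,v)$ of $R$ gives a functional $b\mapsto b(x)v$ on $A(d)^k$ that vanishes on $L(\B(R))$. Let $q=\dim_\C A(d)^k-\ell$; it is positive because $\dim_\C A(d)^k\geq k(2n+1)>\ell$. Let $Y$ be the set of $R$ that have $q$ modes with linearly independent functionals. Every $R\in Y$ has the required properties. By Chevalley's theorem, it suffices to show that $Y$ contains a euclidean ball.

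Call a mode {\em regular} if the differential of $(x,v)\mapsto R(x)v$ has rank $\ell$ there. By the implicit function theorem, a regular mode persists, and moves continuously, under small changes of $R$. So we need only find one matrix whose regular modes give functionals with a common kernel of dimension at most $\ell$.

Put $\tau_i=\sigma_i^d-\sigma_i^{-d}$ and $\tau=(\tau_1,\ldots,\tau_s)$. For $c\in\mathbb{R}^s$, each equation $\tau_i(x)=c_i$ has $2d$ simple roots $x_i$. It follows that
\begin{equation}\label{grid}
\text{if $f\in A(d)$ vanishes on $\{\tau=c\}$, then $f$ is in the $\C$-span of the $\tau_i-c_i$.}
\end{equation}
Indeed, subtract an element of this span to remove the monomials $\sigma_1^d,\ldots,\sigma_s^d$. The exponents of $\sigma_1,\ldots,\sigma_s$ in the remainder lie in $[-d,d-1]$. It vanishes on a grid with $2d$ values of each of these variables, whatever the values of the others, and is therefore zero.

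Now take the matrix of the laws
\[
\tau_i\,\big(w_1+i(w_2+\cdots+w_k)\big)=0\quad(1\leq i\leq s),\qquad
(\tau_1+\cdots+\tau_s-j)\,w_j=0\quad(2\leq j\leq k),
\]
where the coefficients $i$ and $j$ are the integer indices. With $e_j$ and $\varepsilon_i$ the standard basis vectors of $\C^k$ and $\mathbb{R}^s$, it has the modes
\[
\tau(x)=0,\ \ v=e_1;\qquad\qquad \tau(x)=j\varepsilon_i,\ \ v=e_j-ie_1\quad(1\leq i\leq s,\ 2\leq j\leq k).
\]
Each entry of $R(x)v$ is a function of $x$ times a linear form in $v$, and at each listed mode exactly one of the two factors vanishes. At a mode of the first kind, the vanishing factors are $\tau_1,\ldots,\tau_s,v_2,\ldots,v_k$. At one of the second kind, $\tau_i$ and $v_j$ are replaced in this list by $\tau_1+\cdots+\tau_s-j$ and $v_1+i(v_2+\cdots+v_k)$. In both cases their differentials are independent, so the modes are regular.

Suppose that $b(x)v=0$ at all these modes, where $b=(b_1,\ldots,b_k)\in A(d)^k$. By (\ref{grid}), $b_1$ is in the span of the $\tau_i$. Subtracting constant multiples of the first $s$ rows, we may assume that $b_1=0$. For $j\geq2$, the entry $b_j$ then vanishes on $\{\tau=j\varepsilon_i\}$ for every $i$. By (\ref{grid}) it is an affine function of $\tau$. As this function vanishes at $j\varepsilon_1,\ldots,j\varepsilon_s$, it is a constant multiple of $\tau_1+\cdots+\tau_s-j$. Thus $b$ is in the $\C$-span of the $\ell$ rows.
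\epf

We arrive at the theorem for behaviors.

\begin{thm}
Let $\ell\geq k$ and $d\geq1$.

(i) If $\ell-k+1\leq n$, the behaviors whose degree of autonomy is $\ell-k+1$ contain an open dense subset of $\B_{\ell,k}(d)$, and hence of $\B^*_{\ell,k}(d)$. They are dense in $\B_{\ell,k}$, and every other nonzero behavior in $\B_{\ell,k}$ has a smaller degree of autonomy.

(ii) If $\ell-k+1>n$, the zero behavior is dense in $\B_{\ell,k}(d)$ and in $\B_{\ell,k}$.
\end{thm}

\pf A nonempty open subset of $\M_{\ell,k}$ meets some $\M_{\ell,k}(d)$, $d\geq1$, in a nonempty open set. Also, a continuous surjection maps dense sets to dense sets. So everything except the openness in (i) follows from Theorem 3.1 and its proof.

Let $O$ be the part of the open set of Lemma 3.4 where $g\neq0$. Let $R\in O$ and $B=\B(R)$, so that $\delta(B)=s$. Any $R'\in\M_{\ell,k}(d)$ that defines $B$ has rows linearly independent over $\C$. Otherwise $\ell-1$ laws would define $B$, and Proposition 3.2 would give $\delta(B)\leq s-1$. The rows of $R$ and those of $R'$ are therefore two bases of $L(B)$, and $R'=GR$ for some $G\in GL_\ell(\C)$. Thus the inverse image of $\{\B(R)\mid R\in O\}$ is the nonempty open set $\bigcup_G GO$, and this set of behaviors is open and dense.
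\epf

\noindent Remark: When $\ell=k$, openness needs no bound on the degree. If $\det R\neq0$, then $\delta(\B(R))\geq1$ by Cramer's rule and Lemma 3.1. If $\det R=0$, every $x\in T$ occurs in a mode, so no nonzero polynomial annihilates $\B(R)$, and $\delta(\B(R))=0$. The condition $\delta\geq1$ is thus open in $\B_{k,k}$, and by Proposition 3.2 the condition $\delta=1$ is open in $\B^*_{k,k}$. Every assertion of \cite[Theorems 3.1 and 3.2]{sr} has now been either proved as stated, or refuted by Proposition 2.1.

\section{Strength of generic controllers}

In \cite{sr}, the {\em strength} of a controller $C$ with respect to a nonzero system $B$ is defined to be $\varsigma(C,B)=\delta(B\cap C)-\delta(B)$. We record what the preceding section says about it.

\begin{corr}
Let $d,\ell,\ell'\geq1$, and suppose that $s'=\ell+\ell'-k+1\geq1$. For all $(R,R')$ in a nonempty Zariski open subset of the affine space $\M_{\ell,k}(d)\times\M_{\ell',k}(d)$, the behaviors $B=\B(R)$ and $C=\B(R')$ satisfy the following.

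(i) If $s'\leq n$, then $\varsigma(C,B)=\min(\ell',s')$. No controller with $\ell'$ laws that leaves a nonzero controlled system has greater strength with respect to $B$.

(ii) If $s'>n$, then $B\cap C=0$.
\end{corr}

\pf Stacking $R$ on $R'$ identifies the space of pairs with $\M_{\ell+\ell',k}(d)$, and the stacked matrix defines $B\cap C$. So (ii) is Theorem 3.1(ii). In case (i), Theorem 3.2 gives $\delta(B\cap C)=s'$ on a nonempty open set, and shows that $s'$ is the largest finite value possible. If $\ell\geq k$, it also gives $\delta(B)=s$ on a nonempty open set, and on the intersection the strength is $s'-s=\ell'<s'$. If $\ell<k$, every $x\in T$ occurs in a mode of $R$. Then $\delta(B)=0$, and the strength is $s'\leq\ell'$.
\epf

\end{document}
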